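\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A Short Proof of Multiple Robustness and Efficiency\\
for Instrumented Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Instrumented difference-in-differences estimates treatment effects under
unmeasured confounding. Its main theorem, due to Ye, Ertefaie, Flory, Hennessy
and Small, gives the convergence rate, asymptotic normality and semiparametric
efficiency of a multiply robust estimator. We derive this theorem and the
efficient influence function behind it from one elementary lemma about a weight
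and a residual. Pairing the weight of one distribution with the residual of
another expresses the change in the Wald ratio exactly. The efficiency proof
therefore needs no derivative of a nuisance function, no decomposition of the
score and no second-order remainder. The same lemma gives multiple robustness
and the rate. We also state two conditions on which the original theorem relies,
and show by example that neither can be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Instrumented difference-in-differences (DID), introduced by \citet{Ye},
recovers a treatment effect from a binary variable that shifts the time trend
of the exposure. Given covariates, the effect is a Wald ratio: the DID of the
outcome divided by the DID of the exposure. The main theorem of that paper (its
Theorem~2) concerns an estimator of a least squares summary of this ratio. It
bounds the error by $n^{-1/2}$ plus products of nuisance errors, and gives
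normality and efficiency when those products are small. Efficiency rests on a
formula for the efficient influence function (its Theorem~1). These results
parallel those of \citet{WT} for an ordinary instrument, and \citet{ZC} use the
same influence function for policy learning.

The original proof has three separate parts. The influence function is found by
differentiating the normal equation, the ratio and the two regressions along a
submodel, and matching the result with a four-part decomposition of the score.
Multiple robustness is checked in three cases. A further calculation gives the
bias. Two general methods can shorten such an argument. One derives a von Mises
expansion and shows that its remainder has derivative zero along submodels
\citep{Kennedy}; \citet{Kundu} use von Mises expansions for instrumented DID
with recurrent events. The other starts from Neyman orthogonality
\citep[Theorem~1]{CKB}, and requires differentiability of the nuisance
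functions along submodels and of the estimating function in its arguments.
Both methods call for control of how the outcome regression and the Wald ratio
move along a submodel.

In this article we remove that step. Write the uncentered estimating function
as $b+AR$, with $b$ the Wald ratio, $A$ a weight and $R$ a residual. For two
distributions $P$ and $Q$, the product $A_QR_P$ has conditional mean zero under
$P$ and conditional mean $b_Q-b_P$ under $Q$. Hence
\begin{equation}
 b_Q-b_P=E_Q(A_QR_P\mid X)-E_P(A_QR_P\mid X).
 \label{eq:two}
\end{equation}
The same function is integrated in both terms, and there is no remainder. To
differentiate at $Q=P$ we need only that $A_Q$ tends to $A_P$. The lemma behind
\eqref{eq:two} also gives the bias in one line, and the rate and all three
robustness properties follow from that line.

The ingredients have precedents. The estimator and the statements are those of
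\citet{Ye}. Our lemma is a double robustness property of the kind studied by
\citet{RLTV} and \citet{RSR}, and the weight is a rescaled conditional Riesz
representer \citep{CNS}. \citet{Ying} evaluates doubly robust functions at
nuisance values from two distributions that share the same target value.
Equation~\eqref{eq:two} is a formal consequence of double robustness, and we do
not claim it as a new principle. Our contribution is to organize the proof for
instrumented DID around it. The final empirical process step is standard.

Section~\ref{sec:setup} gives the setting and the identification result.
Section~\ref{sec:est} states the lemma and the theorems, and compares their
hypotheses with the original ones. Section~\ref{sec:disc} is a short
discussion. The supplementary materials contain the two examples
(Section~\ref{sec:examples}) and all proofs (Section~\ref{sec:proofs}).

\section{Instrumented DID: Notation, Assumptions, Identification}
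\label{sec:setup}

The data are $n$ independent copies of $O=(T,Z,X,D,Y)\sim P$. The period $T$,
instrument $Z$ and exposure $D$ are binary, $X$ collects the covariates, and
$Y$ is real. In period $t$, let $D_t^{(z)}$ be the potential exposures and
$Y_t^{(d)}$ the potential outcomes, taken to be integrable. Put
$\tau_t=Y_t^{(1)}-Y_t^{(0)}$. For a chosen subvector $V$ of $X$, the effect of
interest is $\beta_0(V)=E(\tau_T\mid V)$. The following two assumptions are
those of \citet{Ye}.

\begin{assumption}\label{a1}
(a) $D=D_T^{(Z)}$ and $Y=Y_T^{(D)}$.\\
(b) Almost surely, $P(T=t,Z=z\mid X)>0$ for all four pairs $(t,z)$.\\
(c) Given $(Z,X)$, the period $T$ is independent of the vector of all potential
exposures and outcomes.
\end{assumption}

\begin{assumption}\label{a2}
The following hold almost surely.\\
(a) $E(D_1^{(1)}-D_0^{(1)}\mid Z=1,X)\ne E(D_1^{(0)}-D_0^{(0)}\mid Z=0,X)$.\\
(b) Given $X$, the instrument $Z$ is independent of
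$(D_t^{(0)},D_t^{(1)},\tau_t,Y_1^{(0)}-Y_0^{(0)};\ t=0,1)$.\\
(c) $\Cov(D_t^{(1)}-D_t^{(0)},\tau_t\mid X)=0$ for $t=0,1$.\\
(d) $E(\tau_1\mid X)=E(\tau_0\mid X)$.
\end{assumption}

Let $W=(T,Z,X)$ and $S=(2T-1)(2Z-1)$. For a function $g$ of $W$, define
\[
 \Delta g(x)=g(1,1,x)-g(0,1,x)-g(1,0,x)+g(0,0,x).
\]
Functions of $x$ factor out of $\Delta$, and $\Delta g=0$ if $g$ is free of $t$
or free of $z$. The true nuisance value is
$\eta_0=(\mu_{D0},\mu_{Y0},\pi_0)$, where $\mu_{D0}=E(D\mid W)$,
$\mu_{Y0}=E(Y\mid W)$ and $\pi_0(t,z,X)=P(T=t,Z=z\mid X)$. Set
$\delta_0=\Delta\mu_{D0}$ and $b_0=\Delta\mu_{Y0}/\delta_0$.

\begin{prop}\label{prop:id}
Under Assumptions \ref{a1}--\ref{a2}, almost surely $\delta_0(X)\neq0$ and
$b_0(X)=E(\tau_T\mid X)$. Consequently $\beta_0(V)=E\{b_0(X)\mid V\}$.
\end{prop}

This is the only use of potential outcomes. Everything below concerns the
distribution of $O$.

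\section{Estimation and Inference}
\label{sec:est}

\subsection{Weight and residual}

A \emph{nuisance value} is any triple $\eta=(\mu_D,\mu_Y,\pi)$ of functions of
$W$ with $0<\pi\le1$ and $\Delta\mu_D\ne0$. It determines
\[
 \delta=\Delta\mu_D,\qquad b=\frac{\Delta\mu_Y}{\delta},\qquad
 A=\frac{S}{\pi\delta},\qquad R=Y-\mu_Y-b\,(D-\mu_D).
\]
A hat, bar or subscript on $\eta$ carries over to these four quantities.

\begin{lemma}\label{lem}
Consider any distribution of $O$ with $E|Y|<\infty$, $\pi_0>0$ and
$\delta_0\ne0$. For every nuisance value $\eta$,
\[
 \text{(i)}\quad E(AR_0\mid X)=0,\qquad\qquad
 \text{(ii)}\quad E(A_0R\mid X)=b_0-b.
\]
\end{lemma}

Equation~\eqref{eq:two} is part~(i) under $P$ combined with part~(ii) under
$Q$.

\subsection{Semiparametric efficiency and multiple robustness}

Fix a weight function $w$ and a working model $\beta(v;\psi)$ that is
continuously differentiable in the Euclidean parameter $\psi$. The model may be
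wrong. The target $\psi_0$ minimizes
$E[w(V)\{\beta_0(V)-\beta(V;\psi)\}^2]$, and as in \citet{Ye} it is handled
through its normal equation. With $q=w\,\partial\beta/\partial\psi$,
Proposition~\ref{prop:id} turns that equation into
\begin{equation}
 \Phi_0(\psi_0)=0,\qquad
 \Phi_0(\psi)=E\big[q(V;\psi)\{b_0(X)-\beta(V;\psi)\}\big].
 \label{eq:normal}
\end{equation}
In our notation their estimating function is
\[
 \varphi(\psi,\eta)=q(V;\psi)\{b+AR-\beta(V;\psi)\}.
\]
Write $\varphi_0=\varphi(\psi_0,\eta_0)$. Along a submodel $P_\epsilon$ through
$P$, let $\eta_\epsilon$, $\Phi_\epsilon$ and $\psi_\epsilon$ be the
counterparts of $\eta_0$, $\Phi_0$ and $\psi_0$, so that
$\Phi_\epsilon(\psi_\epsilon)=0$. Whenever efficiency is discussed, the target
is understood not to jump, that is, $\psi_\epsilon\to\psi_0$ along the
submodels used. Without this no influence function exists.

We use the usual definition \citep[Section~25.3]{vdV}. A mean-zero, square
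integrable $g$ is the efficient influence function in the nonparametric model
if $d\psi_\epsilon/d\epsilon|_{\epsilon=0}=E(gh)$ along a family of submodels
whose scores $h$ form a dense linear subspace of
$L_2^0(P)=\{h\in L_2(P):Eh=0\}$. By density, any larger family along which the
target is pathwise differentiable gives the same $g$.

\begin{theorem}\label{thm:eif}
Let Assumptions \ref{a1}--\ref{a2} hold. If $E\|\varphi_0\|^2<\infty$ and
$\Phi_0$ has a nonsingular derivative $M_0$ at $\psi_0$, then
$-M_0^{-1}\varphi_0$ is the efficient influence function of the target in the
nonparametric model.
\end{theorem}

These provisos are implicit in the original Theorem~1. An influence function is
square integrable by definition, and the original proof inverts $M_0$ and takes
$\psi_\epsilon$ to be differentiable. That proof also differentiates $q$ in
$\psi$, which we do not need.

Let $P_n$ be the empirical measure and $\hat\eta$ an estimated nuisance value.
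The estimator $\hat\psi$ solves $P_n\varphi(\hat\psi,\hat\eta)=0$. Here $\psi$
ranges over an open set and $\eta$ over a metric space of nuisance values. The
next assumption is again that of \citet{Ye}.

\begin{assumption}\label{a3}
(a) $(\hat\psi,\hat\eta)\to(\psi_0,\bar\eta)$ in probability, and the limit
satisfies at least one of
\[
 \mathcal M_1:\ \bar\pi=\pi_0,\ \bar\mu_D=\mu_{D0};\qquad
 \mathcal M_2:\ \bar\pi=\pi_0,\ \bar b=b_0;\qquad
 \mathcal M_3:\ \bar\mu_D=\mu_{D0},\ \bar\mu_Y=\mu_{Y0}.
\]
(b) The functions $\varphi(\psi,\eta)$ with $(\psi,\eta)$ near
$(\psi_0,\bar\eta)$ form a Donsker class, and converge in $L_2(P)$ to
$\bar\varphi=\varphi(\psi_0,\bar\eta)$ as $(\psi,\eta)\to(\psi_0,\bar\eta)$.
Uniformly over $\eta$ near $\bar\eta$, the map
$\psi\mapsto E\varphi(\psi,\eta)$ is differentiable at $\psi_0$. Its derivative
$M_\eta$ is nonsingular and tends to $\bar M=M_{\bar\eta}$ as
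$\eta\to\bar\eta$.
\end{assumption}

\begin{assumption}\label{a4}
The functions $\|q(V;\psi_0)\|$, $|b_0|$, $1/|\hat\delta|$ and
$1/(\hat\pi\pi_0)$ are bounded, $P$-almost everywhere, by some $K=K_n\ge1$ with
$K_n=O_p(1)$.
\end{assumption}

With $\|\cdot\|_2$ the $L_2(P)$ norm, define
\[
 r_n=\|\hat\pi-\pi_0\|_2\big(\|\hat\mu_Y-\mu_{Y0}\|_2+\|\hat\mu_D-\mu_{D0}\|_2\big)
     +\|\hat b-b_0\|_2\,\|\hat\mu_D-\mu_{D0}\|_2 .
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a4}, $E\bar\varphi=0$ and
\[
 \|\hat\psi-\psi_0\|=O_p(n^{-1/2}+r_n).
\]
If also $r_n=o_p(n^{-1/2})$, then
\begin{equation}
 \sqrt n(\hat\psi-\psi_0)=-\bar M^{-1}\sqrt n\,P_n\bar\varphi+o_p(1)
 \xrightarrow{d}
 N\big(0,\ \bar M^{-1}E(\bar\varphi\bar\varphi^{\top})(\bar M^{-1})^{\top}\big).
 \label{eq:clt}
\end{equation}
If moreover $\bar\eta=\eta_0$, then $\bar\varphi=\varphi_0$, $\bar M=M_0$, and
$\hat\psi$ is regular and semiparametrically efficient.
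\end{theorem}

This is the original Theorem~2, with the same rate, for a general working
model. Two conditions that \citet{Ye} give outside their statement have been
moved into it.

First, Assumption~\ref{a4} lists the four bounds invoked at the end of their
proof. They attribute some of these to the other assumptions, but
Section~\ref{sec:ex1} shows that the rate can fail under
Assumptions~\ref{a1}--\ref{a3} alone.

Second, the discussion after their theorem takes the nuisance estimators to be
consistent for the efficiency claim, which is our condition $\bar\eta=\eta_0$.
Section~\ref{sec:ex2} shows that $r_n=o_p(n^{-1/2})$ alone does not give
efficiency. Formula~\eqref{eq:clt} gives the limit in either case.

\section{Results and Discussion}
\label{sec:disc}

Lemma~\ref{lem} does two jobs. Applied under two distributions, it gives the
influence function, and the only nuisance functions that have to be followed
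along a submodel are the conditional probabilities $\pi$ and $\mu_D$. Applied
under one distribution, it gives the bias formula \eqref{eq:bias}. That formula
is a rearrangement of the remainder found by \citet{Ye}, and it replaces four
separate calculations.

The proofs use two textbook facts about Donsker classes and efficient
estimators, stated in Section~\ref{sec:proofs}, and no result of the original
paper. Assumption~\ref{a4} enters only in bounding the bias by $r_n$. In
particular, Theorem~\ref{thm:eif} does not require $\pi_0$ or $\delta_0$ to be
bounded away from zero.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\section{Additional Results on the Assumptions}
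\label{sec:examples}

These examples are not used in the proofs. They share one construction. Let
$T,Z$ be fair coins, $X,U$ uniform on $(0,1)$, and $\xi$ of mean zero, all
independent. For a function $0<p\le1$, set
\[
 D_t^{(z)}=tz\,1\{U\le p(X)\},\qquad Y_t^{(d)}=\xi .
\]
Assumptions~\ref{a1}--\ref{a2} hold, with $\pi_0=1/4$, $\mu_{D0}=TZp(X)$,
$\mu_{Y0}=0$, $\delta_0=p$ and $b_0=0$. Take $w=1$ and $\beta(v;\psi)=\psi$.
Then $\psi_0=0$, $M_\eta=-1$ and $\hat\psi=P_n(\hat b+\hat A\hat R)$.

\subsection{The rate can fail without Assumption \ref{a4}}
\label{sec:ex1}

Let $\xi=0$ and $p(x)=\sqrt x/2$. For $s\in[0,1]$ put $I_s=1\{X\le s\}$, and
define $\eta_s$ by
\[
 \pi=1/4,\qquad \mu_D=(1+I_s)\mu_{D0},\qquad \mu_Y=I_s\mu_D .
\]
Give this family the $L_2(P)$ metric; $s=0$ is the truth. Since $b=I_s$,
$R=-I_sD$ and $SD=D$,
\[
 \varphi(\psi,\eta_s)=I_sG-\psi,\qquad G=1-4D/\sqrt X .
\]
From $E(D\mid X)=\sqrt X/8$ we get $E(G\mid X)=1/2$ and $EG^2<\infty$. Thus
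$\varphi$ is $L_2$-continuous in $(\psi,s)$. Cutting $(0,1)$ into intervals $J$
with $E(G^21\{X\in J\})\le\epsilon^2$ covers $\{I_sG\}$ by $O(\epsilon^{-2})$
brackets of $L_2$ size $\epsilon$. A class with polynomial bracketing numbers
is Donsker \citep[Theorem~19.5]{vdV}, and subtracting the constant $\psi$ does
not change the empirical process.

Take $\hat\eta=\eta_s$ with $s=n^{-2/5}$. Then $\hat\psi$ has mean $s/2$ and
variance at most $EG^2/n$, so
\[
 \hat\psi-\psi_0=\tfrac12 n^{-2/5}+O_p(n^{-1/2}),
\]
and Assumption~\ref{a3} holds with $\bar\eta=\eta_0$. However,
$r_n=\|I_s\|_2\|I_s\mu_{D0}\|_2\le s^{3/2}=n^{-3/5}$. Both the rate and the
normal limit fail.

\subsection{Efficiency can fail with an inconsistent nuisance estimator}
\label{sec:ex2}

Let $\xi\sim N(0,1)$, $p=1/2$ and $\hat\eta=\bar\eta=(\mu_{D0},1,\pi_0)$.
Assumptions~\ref{a1}--\ref{a4} hold, and $r_n=0$. Here
$\hat\psi=P_n\{8S(Y-1)\}$, so $\sqrt n\,\hat\psi$ has limiting variance $128$.
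The efficient influence function is $8SY$, with variance $64$.

\section{Technical Proofs}
\label{sec:proofs}

Expectations involving $\hat\psi$ or $\hat\eta$ are over a new observation,
with the estimates held fixed. Given $X$, a function of $W$ takes at most four
values, so the conditional expectations given $X$ below are finite. We use two
general facts, both only in Section~\ref{sec:pfmain}.

\begin{itemize}
\item[(F1)] If random functions $\hat f$ lie in a $P$-Donsker class with
probability tending to one, and $\|\hat f-f\|_2\to0$ in probability for a fixed
$f\in L_2(P)$, then $(P_n-P)(\hat f-f)=o_p(n^{-1/2})$
\citep[Lemma~19.24]{vdV}.
\item[(F2)] If the target has efficient influence function $g$ and
$\hat\psi-\psi_0=P_ng+o_p(n^{-1/2})$, then $\hat\psi$ is regular and efficient
\citep[Lemma~25.23]{vdV}.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:id}}

Let $c=E(\tau_t\mid X)$, which is free of $t$ by Assumption~\ref{a2}(d).
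Assumptions~\ref{a1}(c) and \ref{a2}(b) give $E(\tau_t\mid W)=c$, so
$E(\tau_T\mid X)=c$. By Assumption~\ref{a1},
$\mu_{D0}(t,z,X)=E(D_t^{(z)}\mid Z=z,X)$, so Assumption~\ref{a2}(a) says that
$\delta_0\ne0$. Since $Y=Y_T^{(0)}+D\tau_T$, Assumptions~\ref{a1} and
\ref{a2}(b) give
\begin{align*}
 (\mu_{Y0}-c\mu_{D0})(t,z,X)
 &=E\{Y_t^{(0)}+D_t^{(z)}(\tau_t-c)\mid Z=z,X\}\\
 &=E(Y_0^{(0)}\mid Z=z,X)+tE(Y_1^{(0)}-Y_0^{(0)}\mid X)\\
 &\qquad+\Cov(D_t^{(z)},\tau_t\mid X).
\end{align*}
The first term is free of $t$. The second is free of $z$, and so is the third
by Assumption~\ref{a2}(c). Applying $\Delta$ gives
$\Delta\mu_{Y0}=c\,\delta_0$, that is, $b_0=c$. \qed

\subsection{Proof of Lemma \ref{lem}}

Part (i) holds because $E(R_0\mid W)=0$ and $A$ is a function of $W$. Summing
over the four values of $(T,Z)$ shows that, for any function $g$ of $W$,
\begin{equation}
 E(Sg/\pi_0\mid X)=\Delta g .
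 \label{eq:ipw}
\end{equation}
Take $g=E(R\mid W)=(\mu_{Y0}-b\mu_{D0})-(\mu_Y-b\mu_D)$. By the definitions of
$b_0$ and $b$, the operator $\Delta$ sends the first bracket to
$(b_0-b)\delta_0$ and the second to zero. Dividing by $\delta_0$ gives (ii).
\qed

\subsection{Proof of Theorem \ref{thm:eif}}

\emph{Submodels.} Fix a small closed ball $\Psi$ about $\psi_0$. By continuity
in $\psi$,
\[
 F=\sup_{\psi\in\Psi}\|q(V;\psi)\|\,\{|b_0-\beta(V;\psi)|+|A_0R_0|\}
\]
is finite. We use the submodels $dP_\epsilon=(1+\epsilon h)\,dP$, whose score
is $h$, where $Eh=0$, $h/\delta_0$ is bounded and $E(|h|F)<\infty$. Such $h$
are bounded because $|\delta_0|\le2$, and they form a linear space. This space
contains every bounded mean-zero function supported on a set
$\{F+1/|\delta_0|\le k\}$. A function orthogonal to it is therefore constant on
each of these sets, and so constant almost surely. Hence the space is dense in
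$L_2^0(P)$.

By Bayes' rule, passing from $P$ to $P_\epsilon$ multiplies every conditional
probability given $X$ or given $W$ by $1+O(|\epsilon\delta_0|)$, with a
nonrandom constant. Both $\pi$ and $\mu_D$ are such probabilities. So
$\pi_\epsilon/\pi_0$ and $\delta_\epsilon/\delta_0$ are uniformly
$1+O(\epsilon)$. In particular Lemma~\ref{lem} applies to $P_\epsilon$ for
small $\epsilon$, and
\begin{equation}
 A_\epsilon=\{1+O(\epsilon)\}A_0 .
 \label{eq:cont}
\end{equation}

\emph{An exact identity.} For $\psi\in\Psi$, pair the new weight with the old
residual:
\[
 f_\epsilon(\psi)=q(V;\psi)\{b_0+A_\epsilon R_0-\beta(V;\psi)\}.
\]
By \eqref{eq:cont}, $\|f_\epsilon\|\le2F$ for small $\epsilon$. Given $X$, the
mean of $f_\epsilon$ under $P_\epsilon$ is $q(b_\epsilon-\beta)$, by
Lemma~\ref{lem}(ii) for $P_\epsilon$. Its mean under $P$ is $q(b_0-\beta)$, by
Lemma~\ref{lem}(i) for $P$. Thus
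\[
 E(1+\epsilon h\mid X)\,q(b_\epsilon-\beta)
 =E\{(1+\epsilon h)f_\epsilon\mid X\}
 =q(b_0-\beta)+\epsilon E(hf_\epsilon\mid X).
\]
The right side is integrable. Taking expectations gives
\begin{equation}
 \Phi_\epsilon(\psi)=\Phi_0(\psi)+\epsilon\,E\{hf_\epsilon(\psi)\}.
 \label{eq:exact}
\end{equation}

\emph{The limit.} Put $\psi=\psi_\epsilon$ in \eqref{eq:exact}. By
\eqref{eq:cont} and continuity in $\psi$,
$f_\epsilon(\psi_\epsilon)\to\varphi_0$ almost surely. Dominated convergence
and \eqref{eq:normal} give
\[
 0=\{M_0+o(1)\}(\psi_\epsilon-\psi_0)+\epsilon\{E(h\varphi_0)+o(1)\}.
\]
Therefore $(\psi_\epsilon-\psi_0)/\epsilon\to E(-M_0^{-1}\varphi_0\,h)$.
Finally, $E\varphi_0=\Phi_0(\psi_0)=0$ by Lemma~\ref{lem}(i). \qed

\subsection{Proof of multiple robustness}

For any nuisance value, $A=(\delta_0/\delta)A_0+(1-\pi/\pi_0)A$. Multiply by
$R$ and apply Lemma~\ref{lem}(ii):
\begin{equation}
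 E(b+AR\mid X)-b_0
 =\frac{(b-b_0)(\delta-\delta_0)}{\delta}
  +E\Big\{\Big(1-\frac{\pi}{\pi_0}\Big)A\,E(R\mid W)\Bigm| X\Big\}.
 \label{eq:bias}
\end{equation}
Call this quantity $\rho_\eta(X)$. By \eqref{eq:normal}, whenever
$\varphi(\psi_0,\eta)$ is integrable,
\begin{equation}
 E\varphi(\psi_0,\eta)=E\{q(V;\psi_0)\rho_\eta(X)\}.
 \label{eq:mean}
\end{equation}
Take $\eta=\bar\eta$. Each of $\mathcal M_1,\mathcal M_2,\mathcal M_3$ implies
$\bar\delta=\delta_0$ or $\bar b=b_0$, so the first term of \eqref{eq:bias}
vanishes. Each also implies $\bar\pi=\pi_0$ or $E(\bar R\mid W)=0$, so the
second term vanishes. Hence $E\bar\varphi=0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:pfmain}

We first bound $B_n=E\varphi(\psi_0,\hat\eta)$. Let $e_\pi,e_Y,e_D,e_b$ be the
pointwise absolute errors of $\hat\pi,\hat\mu_Y,\hat\mu_D,\hat b$.
Assumption~\ref{a4} and $\hat\pi\le1$ give $1/\pi_0\le K$. With \eqref{eq:ipw}
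and the definitions of $\hat A$ and $\hat R$, we obtain
\[
 |\hat\delta-\delta_0|\le K\,E(e_D\mid X),\qquad
 |(1-\hat\pi/\pi_0)\hat A|\le K^2e_\pi,\qquad
 |E(\hat R\mid W)|\le e_Y+(K+e_b)e_D .
\]
Insert these in \eqref{eq:bias} and \eqref{eq:mean}. Using $e_\pi\le1$ and then
the Cauchy--Schwarz inequality,
\[
 \|B_n\|\le K^3E\{e_\pi(e_Y+Ke_D)+2e_be_D\}\le 2K^4r_n=O_p(r_n).
\]

Next, by Assumption~\ref{a3}, fact (F1) applies to each coordinate of
$\varphi(\hat\psi,\hat\eta)$, with limit $\bar\varphi$. Using $E\bar\varphi=0$,
and then the uniform differentiability in Assumption~\ref{a3}(b),
\begin{align*}
 0=P_n\varphi(\hat\psi,\hat\eta)
 &=E\varphi(\hat\psi,\hat\eta)+P_n\bar\varphi+o_p(n^{-1/2})\\
 &=B_n+\{\bar M+o_p(1)\}(\hat\psi-\psi_0)+P_n\bar\varphi+o_p(n^{-1/2}).
\end{align*}
Since $\bar M$ is nonsingular,
\[
 \hat\psi-\psi_0=-\{\bar M^{-1}+o_p(1)\}\{P_n\bar\varphi+B_n+o_p(n^{-1/2})\}.
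\]
By the central limit theorem,
$\sqrt n\,P_n\bar\varphi\xrightarrow{d}N\{0,E(\bar\varphi\bar\varphi^\top)\}$.
This gives the rate, and it gives \eqref{eq:clt} when $r_n=o_p(n^{-1/2})$.

Finally let $\bar\eta=\eta_0$. Then $\varphi_0=\bar\varphi\in L_2(P)$.
Lemma~\ref{lem}(i) gives $E\varphi(\psi,\eta_0)=\Phi_0(\psi)$ near $\psi_0$, so
$M_0=\bar M$ exists and is nonsingular. By Theorem~\ref{thm:eif}, the function
$-\bar M^{-1}\bar\varphi$ in \eqref{eq:clt} is the efficient influence
function, and (F2) completes the proof. \qed

\end{document}
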